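# POSTERIOR CONTRACTION IN WEAK DISTANCES FOR CONDITIONAL DENSITY ESTIMATION BY STICK-BREAKING MIXTURES

Claude

*Autonomous unpublished manuscript*

This paper studies how fast the posterior of a covariate dependent mixture learns averages, distribution functions, and quantiles. For stick-breaking priors with i.i.d. components, we prove a one-sided bound on the error of a linear functional in which the Hellinger rate enters only through its square. We apply it to Gaussian kernel stick-breaking mixtures. The true conditional density is assumed to be bounded with a $\beta$-smooth logarithm, and the data to have exponential-type tails. The covariates lie in a set of dimension $d$ and may be unbounded or serially dependent. Under polynomially tailed priors on the scales, the posterior contracts at the rate $n^{-1/2}+n^{-(\beta+\min(\beta,\gamma))/(2\beta+d+1)}$, up to a logarithmic factor, uniformly over bounded $\gamma$-smooth test functions. For uniform covariates on a cube, this rate is minimax if $\gamma\le\beta$ or $\beta\ge(d+1)/2$. Under random sampling and sufficient smoothness, counterfactual distributions and quantile treatment effects are thus learned at nearly the parametric rate, without undersmoothing or bias correction.

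## 1. INTRODUCTION

Economists who estimate a conditional distribution seldom report the whole of it. They report summaries, such as counterfactual wage distributions (Chernozhukov, Fernández-Val, and Melly, 2013), quantile treatment effects (Firpo, 2007), or quantile regression coefficients (Koenker and Bassett, 1978). Under regularity conditions these summaries can be estimated at the rate $n^{-1/2}$, although the conditional density cannot.

A Bayesian nonparametric model delivers all such summaries from one posterior, and they are automatically compatible with one another. The danger is regularization bias. An estimator tuned for the density has a bias as large as its nonparametric rate, and this bias may pass to the summaries (Bickel and Ritov, 2003; Rivoirard and Rousseau, 2012). The known Bayesian remedies are to undersmooth, to tailor the prior to one summary (Ray and van der Vaart, 2020), or to correct the posterior draws (Yiu, Fong, Holmes, and Rousseau, 2023). This paper asks what happens to a covariate dependent mixture when no remedy is applied.

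Norets and Pelenis (2014) proved weak and strong posterior consistency for the kernel stick-breaking (KSB) mixtures of Dunson and Park (2008), and they left convergence rates as an open problem. Pati, Dunson, and Tokdar (2013) proved consistency for related priors. Rates for the conditional density itself have since been found for other priors by Shen and Ghosal (2016), Norets and Pati (2017), and Norets and Petterson (2026), among others. For a summary, these results guarantee only the slow rate at which the density is estimated.

Faster rates in weak distances are out of reach of the prior mass and entropy conditions of Ghosal, Ghosh, and van der Vaart (2000). Chae, De Blasi, and Walker (2021) obtain Wasserstein rates for Dirichlet mixtures that are no faster than the prior mass rate, and they point out that $n^{-1/2}$ calls for another method. Semiparametric Bernstein–von Mises theorems give $n^{-1/2}$ and much more (Castillo and Nickl, 2014; Castillo and Rousseau, 2015). Their standard proofs require the prior to be almost invariant under a least favorable shift, which is hard to verify for mixtures. Franssen, Nguyen, and van der Vaart (2024) do so for a finite-dimensional kernel parameter in certain mixtures whose weights do not depend on covariates. We know of no earlier rate in a weak distance for a nonparametric covariate dependent mixture that improves on its Hellinger rate.

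We make four contributions. First, we prove a finite-sample inequality for stick-breaking priors with i.i.d. components (Theorem 2.1). It needs no shift invariance. Its hypothesis is a prior mass condition on the first few components, and the Hellinger rate enters its conclusion squared.

Second, we obtain rates in weak distances for Gaussian KSB mixtures (Theorem 3.2). We assume a bounded conditional density with a $\beta$-smooth logarithm, exponential-type tails, and covariates in a set of dimension $d$. If the priors on the scales have polynomial tails, the rate over bounded $\gamma$-smooth test functions is

$$n^{-1/2}+n^{-(\beta+\min(\beta,\gamma))/(2\beta+d+1)}$$

up to a logarithmic factor. The prior does not depend on $n$, $\beta$, $\gamma$, or $d$. The lighter-tailed scale priors of Norets and Pelenis obey the same bound with $d+3$ in place of $d+1$. The proof needs the Hellinger rate, which we also establish (Theorem 3.1).

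Third, we show that for uniform covariates on a cube the displayed rate is minimax whenever $\gamma\le\beta$ or $\beta\ge(d+1)/2$ (Proposition 3.1).

Fourth, for polynomially tailed scale priors we extend the result to discontinuous test functions. Under random sampling and $\beta\ge(d+1)/2$, this gives nearly parametric rates for counterfactual distributions and quantile treatment effects, provided that the implied reweighting function is also $(d+1)/2$-smooth. With linear component means and bounded, noncollinear covariates, it does the same for quantile regression coefficients (Corollaries 5.1 and 5.2).

The main idea is simple. A stick-breaking prior is unchanged when new random components are placed in front of the old ones (Sethuraman, 1994). A typical posterior draw therefore cannot be improved much by inserting a few components. This is an approximate first-order condition, of the kind that Lindsay (1983) derived for maximum likelihood in mixtures and that Nickl (2007) used to study functionals of nonparametric maximum likelihood estimators. Hoffmann, Rousseau, and Schmidt-Hieber (2015) also bound the posterior of a set by mapping it to better parameter values. Our first-order condition holds only for positive directions that a few components can represent. We therefore split each test function into positive layers of increasing complexity.

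Our results concern rates up to logarithmic factors. They do not imply asymptotic normality or frequentist coverage of credible sets.

Section 2 defines the distances and proves the general inequality. Section 3 treats KSB mixtures, and Section 4 adds covariate dependent locations. Section 5 gives applications, and Section 6 discusses what remains open. The longer proofs are in Appendix A.

## 2. THE NOTION OF WEAK POSTERIOR CONTRACTION FOR CONDITIONAL DENSITIES

The data are $Z^n=(z_1,\dots,z_n)$, where $z_i=(y_i,x_i)\in\mathbb R\times X$ and $X\subset\mathbb R^{d_x}$ is a Borel set. Given $z_1,\dots,z_{i-1}$ and $x_i$, the response $y_i$ has a positive density $f_0(\cdot|x_i)$. The conditional law $G_i$ of $x_i$ given $z_1,\dots,z_{i-1}$ is not modeled. This covers random sampling, fixed designs, and autoregressions.

Let $P_0$ be the law of $Z^n$. Let $P_p$ be the law obtained by replacing $f_0$ with a conditional density $p$ and keeping the $G_i$. Put $\mathcal L_i(p)=\prod_{l\le i}p(y_l|x_l)/f_0(y_l|x_l)$, so that $\mathcal L_n(p)=dP_p/dP_0$. For a prior $\Pi$, the posterior $\Pi(\cdot|Z^n)$ is proportional to $\mathcal L_n\,d\Pi$.

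Distances are averaged over covariates with respect to $\nu=n^{-1}\sum_i\nu_i$. Sections 2–4 hold for either of two choices:

- $\nu_i=G_i$ and $\mathcal G_{i-1}=\sigma(z_1,\dots,z_{i-1})$. Under random sampling, $\nu$ is then the population law of the covariates.
- $\nu_i$ is the point mass at $x_i$ and $\mathcal G_{i-1}=\sigma(z_1,\dots,z_{i-1},x_i)$. Then $\nu$ is their empirical law.

In both cases, the conditional law of $z_i$ given $\mathcal G_{i-1}$ under $P_p$ is $p(y|x)\,dy\,\nu_i(dx)$. For a bounded test function $a(y,x)$, define

$$h^2(p)=\iint(\sqrt p-\sqrt{f_0})^2\,dy\,d\nu,\qquad \Lambda_p(a)=\iint a\,(f_0-p)\,dy\,d\nu .$$

We will often use

$$\Lambda_p(1)=0,\qquad |\Lambda_p(a)|\le2\min\{1,h(p)\}\sup|a|,\qquad \Lambda_p(a)\le\iint af_0\,dy\,d\nu\ \text{ if }a\ge0. \tag{2.1}$$

The Hölder norm $\|a\|_\gamma$ on $\mathbb R^{1+d_x}$ is the largest of the suprema of the absolute partial derivatives of orders $0,\dots,\lceil\gamma\rceil-1$ and of the Hölder constants, with exponent $\gamma-\lceil\gamma\rceil+1$, of the highest ones. The weak distances are

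$$\Delta_\gamma(p)=\sup_{\|a\|_\gamma\le1}|\Lambda_p(a)|,\qquad\gamma>0.$$

In particular, $\Delta_1$ is the bounded Lipschitz distance between the joint laws, which metrizes weak convergence. We say that the posterior contracts in a distance $\Delta$ *at nearly the rate* $r_n$ if, for some constant $C$,

$$E_0\,\Pi\big(\Delta(p)>r_n(\log n)^C\,\big|\,Z^n\big)\to0 .$$

Probabilities involving suprema may be read as outer probabilities.

Prior mass and entropy conditions at a rate $\epsilon_n$ cannot yield a weak rate faster than $\epsilon_n$. To see this, let $a$ be smooth and bounded with conditional mean zero. The point mass at $(1+\epsilon_na)f_0$ satisfies those conditions, yet $|\Lambda_p(a)|=\epsilon_n\iint a^2f_0\,dy\,d\nu$. Some structure of the prior must be used.

We call $\Pi$ a *stick-breaking prior* if it is the law of

$$p(y|x)=\sum_{j=1}^\infty V_j(x)\prod_{l<j}\{1-V_l(x)\}\,\phi_j(y|x). \tag{2.2}$$

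Here the stick $V_j:X\to(0,1)$ and the positive conditional density $\phi_j$ are determined by a parameter $\theta_j$. The $\theta_j$ are i.i.d. with law $H$, and almost surely the weights sum to one for every $x$.

For a block $\theta_{1:m}$, let $W(y|x)$ be the sum of the first $m$ terms of (2.2), and let $S(x)=\prod_{j\le m}\{1-V_j(x)\}$. Then

$$p=W+Sp',\qquad\text{where }p'\sim\Pi\text{ is independent of }(W,S). \tag{2.3}$$

**DEFINITION 2.1.** *Fix $n$, $t\in(0,1/4]$, and a Borel set $\mathcal X_n\subset X$. For $b:\mathbb R\times X\to[0,1]$, put $\bar b(x)=\int bf_0\,dy$. The function $b$ is $t$-insertable if, for some $m$, the event*

$$W\ge t\,bf_0\ \text{ on }\mathbb R\times\mathcal X_n,\qquad S\ge1-t\bar b-t^2\ \text{ on }\mathcal X_n \tag{2.4}$$

*has $H^m$-probability at least $e^{-nt^2}$. A class $\mathcal B$ is $t$-insertable if all its members are, and if it has a subset of at most $e^{nt^2}$ elements that is $t$-dense in the supremum norm.*

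Thus $b$ is insertable if a block that is not too improbable adds the mass $t\,bf_0$ and wastes little of the stick. For a simple function $bf_0$, the value of $t$ can be close to $n^{-1/2}$, however complicated $f_0$ is.

**THEOREM 2.1.** *Let $\Pi$ be a stick-breaking prior, $\mathcal B$ a $t$-insertable class, and $\epsilon>0$. Let $\Omega$ be an event on which all $x_i\in\mathcal X_n$ and $\int\mathcal L_n\,d\Pi\ge e^{-n\epsilon^2}$. Then*

$$E_0\Big[1_\Omega\,\Pi\Big(\sup_{b\in\mathcal B}\Lambda_p(b)>12t+8h^2(p)+\epsilon^2\,\Big|\,Z^n\Big)\Big]\le3e^{-nt^2}.$$

**Proof.** Fix $b\in\mathcal B$. Put $\varrho=\min(f_0/p,2)$ and

$$U_i=b(z_i)\varrho(z_i)-\bar b(x_i)\in[-1,2],\qquad T_i=b(z_i)\{\varrho(z_i)-1\}\in[-1,1].$$

We exclude three events, each of which contributes at most $e^{-2nt^2}$ to the expectation.

*Step 1: the first-order condition.* Suppose the data are in $\Omega$ and the block satisfies (2.4). Then $(W+Sp)/p\ge1+tU_i-t^2$ at $z_i$. We have $|tU_i-t^2|\le2t\le1/2$, and $\log(1+v)\ge v-v^2$ for $|v|\le1/2$. Hence (2.3) gives

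$$\int\mathcal L_n\,d\Pi=\iint\mathcal L_n(W+Sp)\,dH^m\,d\Pi(p)\ \ge\ e^{-6nt^2}\int\mathcal L_n(p)\exp\Big(t\sum_iU_i\Big)d\Pi(p).$$

The left side is almost surely finite. By Markov's inequality, $\Pi(\sum_iU_i>8nt\,|\,Z^n)\le e^{-2nt^2}$.

*Step 2: the sampling error.* The differences $U_i-T_i=b(z_i)-\bar b(x_i)$ do not depend on $p$. Given the past and $x_i$, they have $P_0$-mean zero and range in an interval of length one. The Hoeffding–Azuma inequality gives $P_0(\sum_i(U_i-T_i)<-nt)\le e^{-2nt^2}$.

*Step 3: from the score to the bias.* For $r\ge0$,

$$(r^2-2)_+\le2(r-1)^2,\qquad \{\min(r^2,2)-1\}^2\le6(r-1)^2 .$$

Apply these inequalities with $r^2=f_0/p$. Write $\Lambda_i$ and $h_i^2$ for $\Lambda_p(b)$ and $h^2(p)$ with $\nu_i$ in place of $\nu$. Then

$$E_p[T_i|\mathcal G_{i-1}]=\Lambda_i-\iint b\,(f_0-2p)_+\,dy\,d\nu_i\ge\Lambda_i-2h_i^2,\qquad E_p[T_i^2|\mathcal G_{i-1}]\le6h_i^2 .$$

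Since $e^{-T}\le1-T+T^2$ on $[-1,1]$, we get $E_p[e^{-T_i}|\mathcal G_{i-1}]\le\exp(-\Lambda_i+8h_i^2)$. The event

$$\mathcal E_p=\Big\{n^{-1}\sum_iT_i<\Lambda_p(b)-8h^2(p)-\epsilon^2-2t^2\Big\}$$

therefore has $P_p(\mathcal E_p)\le\exp(-n\epsilon^2-2nt^2)$. By Fubini's theorem, as in Schwartz (1965),

$$E_0\big[1_\Omega\,\Pi(p:Z^n\in\mathcal E_p\,|\,Z^n)\big]\le e^{n\epsilon^2}\int P_p(\mathcal E_p)\,d\Pi(p), \tag{2.5}$$

which is at most $e^{-2nt^2}$.

Outside the three events, $\sum_iT_i\le9nt$, and so $\Lambda_p(b)\le10t+8h^2(p)+\epsilon^2$. Take a union over the $t$-dense subset. By (2.1), passing to all of $\mathcal B$ adds at most $2t$. ■

The bound is one-sided and applies to nonnegative functions. This suffices because $\Lambda_p$ annihilates constants. Suppose $2+a=\sum_k\lambda_kb_k+a'$, where $\lambda_k\ge0$ and $b_k$ is $t_k$-insertable. Outside the exceptional sets, every $p$ with $h(p)\le\epsilon$ satisfies

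$$\Lambda_p(a)\le\sum_k\lambda_k(12t_k+9\epsilon^2)+2\epsilon\sup|a'|. \tag{2.6}$$

The same argument for $-a$ gives the other side.

## 3. KERNEL STICK-BREAKING MIXTURES

Let $\varphi_\sigma$ be the centered normal density with standard deviation $\sigma$. The Gaussian KSB mixture is (2.2) with

$$V_j(x)=\alpha_j\exp(-Q_j\|x-q_j\|^2),\qquad\phi_j(y|x)=\varphi_{\sigma_j}(y-\mu_j), \tag{3.1}$$

where $\theta_j=(\alpha_j,Q_j,q_j,\mu_j,\sigma_j)$, $\alpha_j\in(0,1)$, and $Q_j,\sigma_j>0$. The infima of the $V_j$ over any bounded set are positive and i.i.d., so the weights sum to one. We write $\|\cdot\|$ for the Euclidean norm and $|\cdot|$ for the maximum norm.

**Assumption 3.1.** There are $\beta>0$, $d\in[0,d_x]$, and $L\ge1$ such that the following hold for all $R\ge1$.

(i) $f_0\le L$, and $\log f_0$ is the restriction of a function on $\mathbb R^{1+d_x}$, not depending on $R$, whose $\beta$-Hölder norm on $[-R,R]^{1+d_x}$ is at most $LR^L$.

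(ii) $P_0(|x_i|>R)\le L\exp(-R^{1/L})$ for all $i$. Also, $\int_{|y|>R^L}f_0(y|x)\,dy\le L\exp(-R^{1/L})$ for all $x\in X$ with $|x|\le R$.

(iii) For each $\rho\in(0,1]$, the set $X\cap[-R,R]^{d_x}$ can be covered by $LR^L\rho^{-d}$ cubes of side $\rho$.

Part (i) is of the type used by Kruijer, Rousseau, and van der Vaart (2010). Part (iii) always holds with $d=d_x$ and large $L$. It holds with a smaller $d$ if some covariates take finitely many values, or if $X$ is a compact smooth submanifold of lower dimension. Stationary Gaussian autoregressions satisfy the assumption for every $\beta$. So do finite mixtures of normal linear regressions with logit weights and bounded or normal covariates.

**Assumption 3.2.** There are $\kappa\ge0$ and $A\ge1$ such that the following hold.

(i) $H$ has a Lebesgue density. Whenever $\alpha\le1/2$, $\sigma\le1$, and $q$ is within distance $1/A$ of $X$, this density is at least

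$$A^{-1}\{\alpha\sigma\min(Q,Q^{-1})\}^A\exp\{-A(\sigma^{-\kappa}+Q^{\kappa/2}+|q|^A+|\mu|^A)\}.$$

(ii) $\int(Q+\sigma+\sigma^{-1}+|q|+|\mu|)^{1/A}dH\le A$.

**Example 3.1**

Let the coordinates of $\theta_j$ be independent, with $\alpha_j$ beta and $\mu_j$ normal. Let $q_j$ be normal, or uniform on a cube whose interior contains the closure of $X$. If $\sigma_j$ and the bandwidth $Q_j^{-1/2}$ are half-Cauchy, then $\kappa=0$. If $\sigma_j^2$ is inverse gamma and $Q_j$ is exponential, as in Example 4.1 of Norets and Pelenis (2014), then $\kappa=2$. Unlike those authors, we need the prior for $q_j$ to cover a neighborhood of $X$.

Throughout the rest of the paper,

$$D=d+1+\kappa,\qquad\epsilon_n=n^{-\beta/(2\beta+D)},\qquad r_n(\gamma)=n^{-1/2}+n^{-(\beta+\min(\beta,\gamma))/(2\beta+D)} .$$

### 3.1. Strong Contraction

**THEOREM 3.1.** *Under Assumptions 3.1 and 3.2, the posterior contracts in $h$ at nearly the rate $\epsilon_n$. The convergence is uniform over data-generating processes that satisfy Assumption 3.1 with given $X$, $\beta$, $d$, and $L$.*

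The proof repeats one block of components many times, a device from Proposition 4.1 of Norets and Pelenis (2014). Their construction linearizes the stick-breaking product, which would cost a power of $n$ here. We correct the linearization error in a fixed number of rounds.

### 3.2. Weak Contraction

The following theorem is the main result of the paper.

**THEOREM 3.2.** *Suppose Assumptions 3.1 and 3.2 hold, and let $\gamma>0$.*

*(i) The posterior contracts in $\Delta_\gamma$ at nearly the rate $r_n(\gamma)$.*

*(ii) If $\kappa=0$, the same is true for the larger distance*

$$\sup\big\{|\Lambda_p(a\,1\{y\le v\})|:\ \|a\|_\gamma\le1,\ v\in\mathbb R\big\}.$$

*Both statements hold with the uniformity of Theorem 3.1.*

For every $\gamma>0$, the weak rate is faster than $\epsilon_n$ by a power of $n$. For $\gamma\ge\beta$ it equals $n^{-1/2}+\epsilon_n^2$. It is parametric as soon as $\min(\beta,\gamma)\ge D/2$.

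For example, take one continuous covariate, $\beta=2$, and $\kappa=0$. The Hellinger rate is then nearly $n^{-1/3}$, while the bounded Lipschitz rate is nearly $n^{-1/2}$. With $\kappa=2$, the rate is still nearly $n^{-1/2}$ for test functions with $\gamma\ge2$.

To see where the rate comes from, put $\eta=\min(\beta,\gamma)$. We approximate $(2+a)f_0$ *from below* at the resolutions $2^{-k}$. The increments are positive and have relative size $2^{-k\eta}$. The $k$th increment requires about $2^{k(d+1)}$ components, so it is insertable with $t_k$ of about $2^{kD/2}n^{-1/2}$. We stop at the level $K$ where $t_K$ reaches $\epsilon_n$. Up to logarithms, (2.6) then becomes

$$n^{-1/2}\sum_{k\le K}2^{k(D/2-\eta)}+\epsilon_n^2+2^{-K\eta}\epsilon_n ,$$

which is nearly $r_n(\gamma)$.

### 3.3. Optimality

The next proposition adapts to conditional densities the lower bounds of Uppal, Singh, and Póczos (2019) and Liang (2021).

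**PROPOSITION 3.1.** *Let the covariates be i.i.d. uniform on $X=[0,1]^{d_x}$, let $d=d_x$, and let $L$ be large enough. There is $c>0$ with the following property. For every $n$ and every possibly randomized estimator $\hat p$, some $f_0$ satisfying Assumption 3.1 has*

$$P_0\Big(\Delta_\gamma(\hat p)\ge c\big\{n^{-1/2}+n^{-(\beta+\gamma)/(2\beta+d+1)}\big\}\Big)\ge1/8 .$$

*The same holds with $h$ in place of $\Delta_\gamma$ and $0$ in place of $\gamma$.*

A posterior draw is a randomized estimator. In this setting, therefore, a single prior with $\kappa=0$ is minimax up to logarithms in $h$ and in every $\Delta_\gamma$ with $\gamma\le\beta$. If $\beta\ge(d+1)/2$, this holds for all $\gamma>0$.

## 4. COVARIATE DEPENDENT LOCATIONS

In applications the component means are usually linear in the covariates:

$$\phi_j(y|x)=\varphi_{\sigma_j}(y-\mu_j-\xi_j'x). \tag{4.1}$$

A narrow component can then follow a tilted hyperplane. This lets us handle test functions that jump across one.

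**THEOREM 4.1.** *Consider the KSB mixture with components (4.1). Suppose Assumption 3.1 holds, and Assumption 3.2 holds with the vector $(\mu,\xi)$ in place of $\mu$. Then Theorems 3.1 and 3.2 remain true. If $\kappa=0$, then for all $\gamma>0$ and $M<\infty$ the posterior also contracts at nearly the rate $r_n(\gamma)$ in*

$$\sup\big\{|\Lambda_p(a\,1\{y\le v+\xi'x\})|:\ \|a\|_\gamma\le1,\ v\in\mathbb R,\ |\xi|\le M\big\}.$$

## 5. COUNTERFACTUAL DISTRIBUTIONS AND QUANTILES

In this section the observations are i.i.d., and $\nu=G_0$ is the law of $x_i$. Let $F_p(v|x)$ be the conditional distribution function of $p$, and fix $\tau_0\in(0,1/2)$.

Consider a policy that changes the covariates from $x$ to $\mathcal T(x)\in X$. The counterfactual distribution and its plug-in version are

$$F^{\mathcal T}(v)=\int F_{f_0}(v|\mathcal T(x))\,dG_0(x),\qquad\hat F_p(v)=\frac1n\sum_{i=1}^nF_p(v|\mathcal T(x_i)).$$

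**COROLLARY 5.1.** *Suppose the assumptions of Theorem 3.2 or 4.1 hold with $\kappa=0$. Suppose also that the law of $\mathcal T(x_i)$ has a density $w$ with respect to $G_0$, with $\|w\|_\gamma<\infty$. Then the posterior contracts at nearly the rate $r_n(\gamma)$ in*

$$\sup_v|\hat F_p(v)-F^{\mathcal T}(v)|\qquad\text{and}\qquad\sup_{\tau_0\le\tau\le1-\tau_0}|\hat F_p^{-1}(\tau)-(F^{\mathcal T})^{-1}(\tau)| .$$

The procedure never uses or estimates $w$. For an example, let one covariate be a binary treatment, and let $\mathcal T$ set it to one. Then $w$ is the treatment indicator divided by the propensity score. Under unconfoundedness, $F^{\mathcal T}$ is the distribution of the treated outcome. The untreated outcome is handled in the same way. Quantile treatment effects are therefore learned at nearly the rate $n^{-1/2}$ if the propensity score is $\gamma$-smooth and bounded away from zero and one, and $\min(\beta,\gamma)\ge(d+1)/2$.

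Next, let $\tilde x=(1,x')'$. The linear quantile regression coefficient implied by $p$ is the solution $\zeta_\tau(p)$ of

$$\int\tilde x\,\{F_p(\tilde x'\zeta|x)-\tau\}\,dG_0(x)=0. \tag{5.1}$$

The true conditional quantiles need not be linear.

**COROLLARY 5.2.** *Suppose the assumptions of Theorem 4.1 hold with $\kappa=0$, $X$ is bounded, and $\int\tilde x\tilde x'dG_0$ is nonsingular. Then the posterior contracts in $\sup_{\tau_0\le\tau\le1-\tau_0}\|\zeta_\tau(p)-\zeta_\tau(f_0)\|$ at nearly the rate $n^{-1/2}+\epsilon_n^2$.*

Other nonlinear functionals follow directly from Theorems 3.1 and 3.2(i). Suppose $|\Phi(p)-\Phi(f_0)+\Lambda_p(a)|\le Ch^2(p)$ for all $p$, where $\|a\|_\gamma<\infty$. Since $\epsilon_n^2\le r_n(\gamma)$, the posterior of $\Phi(p)$ contracts at nearly the rate $r_n(\gamma)$.

## 6. DISCUSSION

Under our assumptions, the regularization bias that a KSB posterior passes to a bounded, $\beta$-smooth linear functional is of second order. The reason is that the prior always leaves room for a small correction at the front of the mixture, and the likelihood favors that correction whenever a first-order bias is present.

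Theorem 2.1 does not use the form of the sticks or of the component densities. It applies to probit and logit stick-breaking priors with i.i.d. components, once insertability has been checked. It does not apply as stated to priors with a bandwidth common to all components. Nor does it cover the normalized kernel mixtures of Norets and Pelenis (2014), where the weight of an inserted component depends on all the other components.

Several questions remain. When $\kappa=0$ and $\beta<\min\{\gamma,(d+1)/2\}$, our bound $\epsilon_n^2$ exceeds the lower bound, and we do not know whether the posterior is really that slow. For $\kappa>0$, we do not show that the slower rates are sharp. Unbounded test functions, such as the mean, would require control of the tails of posterior draws. Finally, we have not tried to minimize the logarithmic factors, and the coverage of credible intervals is not settled by our bounds.

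## REFERENCES

Bickel, P.J. & Y. Ritov (2003) Nonparametric estimators which can be "plugged-in". *Annals of Statistics* 31, 1033–1053.

Castillo, I. & R. Nickl (2014) On the Bernstein–von Mises phenomenon for nonparametric Bayes procedures. *Annals of Statistics* 42, 1941–1969.

Castillo, I. & J. Rousseau (2015) A Bernstein–von Mises theorem for smooth functionals in semiparametric models. *Annals of Statistics* 43, 2353–2383.

Chae, M., P. De Blasi, & S.G. Walker (2021) Posterior asymptotics in Wasserstein metrics on the real line. *Electronic Journal of Statistics* 15, 3635–3677.

Chernozhukov, V., I. Fernández-Val, & B. Melly (2013) Inference on counterfactual distributions. *Econometrica* 81, 2205–2268.

Dunson, D.B. & J.-H. Park (2008) Kernel stick-breaking processes. *Biometrika* 95, 307–323.

Firpo, S. (2007) Efficient semiparametric estimation of quantile treatment effects. *Econometrica* 75, 259–276.

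Franssen, S., J. Nguyen, & A. van der Vaart (2024) The Bernstein–von Mises theorem for semiparametric mixtures. arXiv:2412.00219.

Ghosal, S., J.K. Ghosh, & A.W. van der Vaart (2000) Convergence rates of posterior distributions. *Annals of Statistics* 28, 500–531.

Hoffmann, M., J. Rousseau, & J. Schmidt-Hieber (2015) On adaptive posterior concentration rates. *Annals of Statistics* 43, 2259–2295.

Koenker, R. & G. Bassett (1978) Regression quantiles. *Econometrica* 46, 33–50.

Kruijer, W., J. Rousseau, & A. van der Vaart (2010) Adaptive Bayesian density estimation with location-scale mixtures. *Electronic Journal of Statistics* 4, 1225–1257.

Liang, T. (2021) How well generative adversarial networks learn distributions. *Journal of Machine Learning Research* 22(228), 1–41.

Lindsay, B.G. (1983) The geometry of mixture likelihoods: A general theory. *Annals of Statistics* 11, 86–94.

Maz'ya, V. & G. Schmidt (1996) On approximate approximations using Gaussian kernels. *IMA Journal of Numerical Analysis* 16, 13–29.

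Nickl, R. (2007) Donsker-type theorems for nonparametric maximum likelihood estimators. *Probability Theory and Related Fields* 138, 411–449.

Nikol'skii, S.M. (1975) *Approximation of Functions of Several Variables and Imbedding Theorems*. Springer.

Norets, A. & D. Pati (2017) Adaptive Bayesian estimation of conditional densities. *Econometric Theory* 33, 980–1012.

Norets, A. & J. Pelenis (2014) Posterior consistency in conditional density estimation by covariate dependent mixtures. *Econometric Theory* 30, 606–646.

Norets, A. & M.S. Petterson (2026) Adaptive Bayesian estimation of conditional densities based on orthogonal polynomials. arXiv:2610.39177.

Pati, D., D.B. Dunson, & S.T. Tokdar (2013) Posterior consistency in conditional distribution estimation. *Journal of Multivariate Analysis* 116, 456–472.

Ray, K. & A. van der Vaart (2020) Semiparametric Bayesian causal inference. *Annals of Statistics* 48, 2999–3020.

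Rivoirard, V. & J. Rousseau (2012) Bernstein–von Mises theorem for linear functionals of the density. *Annals of Statistics* 40, 1489–1523.

Schwartz, L. (1965) On Bayes procedures. *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete* 4, 10–26.

Sethuraman, J. (1994) A constructive definition of Dirichlet priors. *Statistica Sinica* 4, 639–650.

Shen, W. & S. Ghosal (2016) Adaptive Bayesian density regression for high-dimensional data. *Bernoulli* 22, 396–420.

Uppal, A., S. Singh, & B. Póczos (2019) Nonparametric density estimation and convergence rates for GANs under Besov IPM losses. In *Advances in Neural Information Processing Systems 32*.

Walker, S.G. (2004) New approaches to Bayesian consistency. *Annals of Statistics* 32, 2028–2043.

Yiu, A., E. Fong, C. Holmes, & J. Rousseau (2023) Semiparametric posterior corrections. arXiv:2306.06059.

## APPENDIX A: Proofs

We treat (3.1) and (4.1) together; for (3.1), ignore the slopes $\xi$. Put $\ell=\log n$ and take $n$ large.

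The positive constants $C$ and $c$ may change from line to line. Up to the end of the proof of Theorem 3.2, they depend only on $X$, $\gamma$, and the constants in Assumptions 3.1 and 3.2. The symbol $\omega$ denotes a positive quantity that is at most $e^{-c\ell^2}$. Thus $n^C\omega$ is again of this form.

Set $R=\ell^{2L}$ and

$$\mathcal X_n=X\cap[-R,R]^{d_x},\qquad\mathcal Y_n=[-R^L,R^L],\qquad B=\mathcal Y_n\times\mathcal X_n,\qquad B^+=2\mathcal Y_n\times\mathcal X_n .$$

By Assumption 3.1(ii), $\int_{y\notin\mathcal Y_n}f_0\,dy\le\omega$ on $\mathcal X_n$, and $E_0\nu(X\setminus\mathcal X_n)\le\omega$. Hence, with $P_0$-probability tending to one,

$$z_1,\dots,z_n\in B\qquad\text{and}\qquad\nu(X\setminus\mathcal X_n)\le1/n. \tag{A.1}$$

Let $\rho=(\rho_1,\dots,\rho_k)$ be a vector of positive radii; a scalar $\rho$ means that all radii are equal. A positive function $g$ on $\mathbb R^k$ is *$\rho$-regular* if it extends holomorphically to the strip $\{|\operatorname{Im}z_l|<\rho_l\text{ for all }l\}$ and

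$$|g(z+w)-g(z)|\le g(z)/2\qquad\text{for }z\in\mathbb R^k,\ w\in\mathbb C^k,\ |w_l|<\rho_l .$$

The Schwarz lemma gives the following criterion.

**(R)** If $g$ is positive on $\mathbb R^k$, holomorphic on the strip, and $|g(z+w)|\le Mg(z)$ for these $z$ and $w$, then $g$ is $\rho/(2M+2)$-regular.

Sums and positive multiples of $\rho$-regular functions are $\rho$-regular. By (R), the product and the quotient of two of them are $\rho/8$-regular.

The first lemma combines a corrected mixing density, as in Kruijer et al. (2010), with the Gaussian lattice sums of Maz'ya and Schmidt (1996).

**LEMMA A.1.** *Let $g$ be $\rho$-regular on $\mathbb R^k$, with $k\le1+d_x$. Put $\sigma_l=\rho_l/(4\ell)$ and $\delta_l=\sigma_l/\ell^2$, and let $\varphi_\sigma$ be the product of the $\varphi_{\sigma_l}$. For a standard normal vector $N$, define*

$$\tilde g(u)=E\big[g(u+\mathrm i\sigma N)\,1\{|N|\le\ell\}\big], \tag{A.2}$$

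*where $\sigma N$ is the coordinatewise product. Then $g/3\le\tilde g\le3g/2$ on $\mathbb R^k$. If $|\operatorname{Im}z_l|\le\sigma_l$ for all $l$, then*

$$\Big|\delta_1\cdots\delta_k\sum_{u\in\prod_l\delta_l\mathbb Z}\tilde g(u)\varphi_\sigma(z-u)-g(z)\Big|\le\omega\,g(\operatorname{Re}z).$$

*For real $z$, the terms with $|u_l-z_l|>\rho_l$ for some $l$ contribute at most $\omega g(z)$.*

**Proof.** Rescale so that $\sigma_l=1$, $\rho_l=4\ell$, and $\delta_l=\ell^{-2}$. Iterating the definition of regularity gives

$$|g(z+v+\mathrm iv')|\le3e^{|v|}g(z)\qquad\text{for real }z,v,v'\text{ with }|v'|<4\ell. \tag{A.3}$$

The function $\tilde g$ is holomorphic for $|\operatorname{Im}u|<3\ell$ and obeys the same bound there. It is real on $\mathbb R^k$ by the symmetry of $N$, and regularity places it between $g/3$ and $3g/2$. The last claim of the lemma follows from (A.3) and the Gaussian tail.

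Apply the Poisson summation formula to $u\mapsto\tilde g(u)\varphi_1(z-u)$. Shift the contour by $\pm\mathrm i$ in each coordinate. This bounds the Fourier transform at $2\pi\ell^2j$, $j\in\mathbb Z^k$, by $Cg(\operatorname{Re}z)\exp(-2\pi\ell^2\sum_l|j_l|)$. The terms with $j\ne0$ therefore contribute at most $\omega g(\operatorname{Re}z)$.

After a contour shift by $\mathrm i\operatorname{Im}z$, the term $j=0$ equals

$$E\big[g(z+N'+\mathrm iN)\,1\{|N|\le\ell\}\big],$$

where $N'$ is an independent copy of $N$. Consider the event that $|N_l'+\mathrm iN_l|\le\ell$ for all $l$. On it, the law is invariant under rotation of each complex coordinate. By the mean value property, this event contributes $g(z)(1-e^{-\ell^2/2})^k$. By (A.3) and the Cauchy–Schwarz inequality, its complement contributes at most $Ce^{-\ell^2/4}g(\operatorname{Re}z)$. ■

By Assumption 3.1(iii), when the radius in $x$ is $\rho\le1$, at most $\ell^C\rho^{-d}$ points of the $x$-lattice lie within $\rho$ of $\mathcal X_n$.

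**LEMMA A.2.** *Let $\|a\|_\gamma\le1$ and $\eta=\min(\beta,\gamma)$. There are radii $\rho_k=2^{-k}\ell^{-C}\le1/\ell$, not depending on $a$, and $\rho_k$-regular functions $g_k$ on $\mathbb R^{1+d_x}$ with the following properties. The sum $g_\infty=\sum_{k\ge0}2^{-k\eta}g_k$ equals $(2+a)f_0$ on $B^+$, and $g_\infty/C\le g_k\le Cg_\infty$ everywhere.*

**Proof.** Add $\log(2+a)$ to the extension of $\log f_0$. Multiply the sum by a smooth cutoff that equals one on $[-2R^L,2R^L]^{1+d_x}$ and vanishes outside twice this cube. The result $u$ satisfies $\|u\|_\eta\le\ell^C$.

Fix a kernel whose Fourier transform is real, even, smooth, supported in $[-1,1]^{1+d_x}$, and equal to one near the origin. Let $u_s$ be the convolution of $u$ with this kernel at bandwidth $s$. Taylor's formula gives $\sup|u_s-u|\le C\|u\|_\eta s^\eta$.

A bounded function with spectrum in $[-1/s,1/s]^{1+d_x}$ is entire. On $|\operatorname{Im}z|\le s$, its modulus is at most $e^{1+d_x}$ times its supremum on the real space (Nikol'skii, 1975). Hence there is $\Gamma=\ell^C\ge1$ such that, for $s\le1$,

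$$|u_s|\le\Gamma\quad\text{and}\quad|u_s-u_{2s}|\le\Gamma s^\eta\qquad\text{on }|\operatorname{Im}z|\le s .$$

Put $s_k=2^{-k}\Gamma^{-1/\eta}$ and $v_k=u_{s_k}-2^{1-k\eta}/(2^\eta-1)$. Then

$$2^{k\eta}(v_k-v_{k-1})=2+2^{k\eta}(u_{s_k}-u_{2s_k}).$$

This lies in $[1,3]$ on the real space and has modulus at most $3$ for $|\operatorname{Im}z|\le s_k$. Thus $v_k\uparrow u$ and $0\le u-v_k\le C$. Define

$$g_0=e^{v_0},\qquad g_k=e^{v_{k-1}}\cdot2^{k\eta}\big(e^{v_k-v_{k-1}}-1\big),\quad k\ge1 .$$

The series telescopes to $g_\infty=e^u$. The second factor of $g_k$ is at least $1$ on the real space and has modulus at most $e^3$ on the strip. This gives the two-sided bound. By the Schwarz lemma, $|v_k(z+w)-v_k(z)|\le2$ for $|w|\le s_k/\Gamma$. By (R), $g_k$ is $s_k/(C\Gamma)$-regular. ■

**LEMMA A.3.** *Let $\theta^*_{1:m}$ be a block with $m\le n^C$, and let $s\ge n^{-3}$. Suppose that $\alpha_j^*\le1/4$, $\xi_j^*=0$, $\mu_j^*\in2\mathcal Y_n$, $q_j^*$ is within $1/\ell$ of $\mathcal X_n$, and $\sigma_j^*,(Q_j^*)^{-1/2}\in[s,1/2]$. Then, with $H^m$-probability at least $\exp(-\ell^Cms^{-\kappa})$,*

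$$W\ge(1-\omega)W^*\ \text{ on }B,\qquad S\ge(1-\omega)S^*\ \text{ on }\mathcal X_n .$$

**Proof.** Require every coordinate of every $\theta_j-\theta_j^*$ to lie in $[e^{-\ell^2},2e^{-\ell^2}]$. By Assumption 3.2(i), this has at least the stated probability.

On $B$, the derivatives of $Q\|x-q\|^2$ and $\log\phi$ with respect to the parameters are at most $n^C$ between $\theta_j^*$ and $\theta_j$. Hence $V_j\phi_j\ge(1-\omega)V_j^*\phi_j^*$ and $1-V_j\ge(1-\omega)(1-V_j^*)$. Multiplying at most $n^C$ such inequalities proves the claim. ■

**LEMMA A.4.** *Let $I\subset\mathcal Y_n$ be an interval, and let $\rho_y,\rho_x\in[n^{-2},1/\ell]$. Consider all functions $g$ that are regular with radius $\rho_y$ in $y$ and $\rho_x$ in $x$, and that satisfy*

$$g\le f_0/4\ \text{ on }B^+,\qquad\int_{2\mathcal Y_n\setminus I}g\,dy\le n^{-2}\ \text{ on }\mathcal X_n .$$

*For a large enough $C$, the functions $b=g\,1_{I\times\mathcal X_n}/f_0$ form a $t$-insertable class whenever $t\le1/4$ and*

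$$nt^2\ge\ell^C(1+|I|/\rho_y)\,\rho_x^{-d}\min(\rho_y,\rho_x)^{-\kappa}.$$

**Proof.** Apply Lemma A.1 and keep the lattice points within $(\rho_y,\rho_x)$ of $I\times\mathcal X_n$. This gives

$$g^*(y,x)=\sum_{j\le m}c_j\exp(-Q\|x-q_j\|^2)\varphi_\sigma(y-\mu_j),\qquad m\le\ell^C(1+|I|/\rho_y)\rho_x^{-d}.$$

Only the $c_j$ depend on $g$, and $0<c_j\le C/\ell$ because $f_0\le L$.

We have $g^*\le(1+\omega)g$ everywhere, and $g^*\ge(1-\omega)g$ on $I\times\mathcal X_n$. Each normal density in the sum has mass at most $\omega$ outside $2\mathcal Y_n$. Therefore $\int g^*dy\le\bar b+2n^{-2}$ on $\mathcal X_n$.

Take the block with these components and with $\alpha_j^*=t(1+t)c_j$. Since $\bar b\le1/4$ and $n^{-1/2}\le t\le1/4$, for $x\in\mathcal X_n$ we obtain

$$1-S^*\le\sum_jV_j^*\le t(1+t)(\bar b+2n^{-2})\le t\bar b+t^2/3\le t/3,$$

$$W^*\ge S^*\sum_jV_j^*\phi_j^*\ge(1-t/3)(1+t)\,t\,g^*\ge(1+t/2)\,t\,g^* .$$

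Apply Lemma A.3 with $s=\min(\rho_y,\rho_x)/(4\ell)$. It shows that (2.4) has probability at least $e^{-nt^2}$.

By Assumption 3.1(i), $f_0\ge\exp(-\ell^C)$ on $B$. Hence, for a large enough $C'$, two members of the class differ by at most $t$ if their coefficients $c_j$ agree to within $\exp(-\ell^{C'})$. This gives a $t$-dense subset with at most $\exp(2m\ell^{C'})\le e^{nt^2}$ elements. ■

**LEMMA A.5.** *Put $\vartheta=n^{-1/(6\beta+3D)}$. Let $\lambda$ be $\rho$-regular on $\mathbb R^{d_x}$, with $\rho\le1/\ell$ and $\lambda\le\vartheta^2$. There are at most $\ell^C\rho^{-d}$ sticks $V_j$ of the form (3.1) such that*

$$-\sum_j\log(1-V_j)=\{1+O(n^{-2})\}\lambda\qquad\text{on }\mathcal X_n .$$

*They satisfy $\alpha_j\le1/4$ and $\rho\ell^{-C}\le Q_j^{-1/2}\le1/2$, and each $q_j$ is within $1/\ell$ of $\mathcal X_n$.*

**Proof.** Apply Lemma A.1 to $(1-\vartheta)\lambda$. The terms of the lattice sum are sticks $V_u$ with $\alpha_u\le2\vartheta^2$. On the strip $|\operatorname{Im}x|\le\sigma=\rho/(4\ell)$, we have $|V_u(x)|\le CV_u(\operatorname{Re}x)$. Hence $\sum_u|V_u(x)|^2\le C\vartheta^2\lambda(\operatorname{Re}x)$.

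The remainder $\lambda'=\lambda+\sum_u\log(1-V_u)$ is therefore holomorphic inside the strip, and

$$|\lambda'(x)-\vartheta\lambda(x)|\le C\vartheta^2\lambda(\operatorname{Re}x).$$

Thus $\vartheta\lambda/2\le\lambda'\le2\vartheta\lambda$ on $\mathbb R^{d_x}$. By (R), $\lambda'$ is $\rho/(40\ell)$-regular.

The remainder again satisfies the hypotheses, so the construction can be repeated. After $\lceil3(6\beta+3D)\rceil$ rounds, the remainder is at most $n^{-2}\lambda$. Now discard, from each round, the sticks whose centers are farther from $\mathcal X_n$ than that round's radius. By Lemma A.1, they contribute at most $\omega\lambda$ on $\mathcal X_n$. The number of rounds is fixed, so all radii are at least $\rho\ell^{-C}$, and the count follows. ■

**Proof (Theorem 3.1).**

Define $K$ by $2^K\le n^{1/(2\beta+D)}<2^{K+1}$. Then $2^{-K\beta}\le C\epsilon_n$ and $2^{KD}\le n\epsilon_n^2$.

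*Step 1: a mixture with regular weights.* Use Lemma A.2 with $a=-1$ and $\gamma=\beta$. The function $g=\sum_{k\le K}2^{-k\beta}g_k$ is $\rho_K$-regular. On $B^+$ it satisfies $(1-C\epsilon_n)f_0\le g\le f_0$.

For each fixed $x$, apply Lemma A.1 in the variable $y$. Keep the lattice points $\mu_1,\dots,\mu_M$ within $\rho_K$ of $\mathcal Y_n$, so that $M\le\ell^C2^K$. This gives

$$g^*(y,x)=\sum_{i\le M}\pi_i(x)\varphi_\sigma(y-\mu_i).$$

By (A.2) and (R), each $\pi_i$ is $\rho_K/11$-regular. Put $\Sigma=\sum_i\pi_i$.

Within constant factors, $\pi_i(x)$ equals the mesh times $g_0(\mu_i,x)$. The function $g_0$ is $\rho_0$-regular, and at least $2^K$ of the points $\mu_l$ are closer than $\rho_0$ to $\mu_i$. Therefore $\pi_i/\Sigma\le C2^{-K}$ on all of $\mathbb R^{d_x}$.

For $x\in\mathcal X_n$, Lemma A.1 gives $g^*=\{1+O(\omega)\}g$ on $\mathcal Y_n$ and $g^*\le2f_0$ on $2\mathcal Y_n$. The mass of $g^*$ outside $2\mathcal Y_n$ is at most $\omega\Sigma$. Thus $\Sigma=1+O(\epsilon_n)$ on $\mathcal X_n$, and $p^*=g^*/\Sigma$ satisfies

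$$p^*=\{1+O(\epsilon_n)\}f_0\ \text{ on }B,\qquad\int_{\mathcal Y_n}p^*dy\ge1-\omega\ \text{ on }\mathcal X_n. \tag{A.4}$$

*Step 2: conversion to sticks.* Put $\Sigma_i=\Sigma+\sum_{l\ge i}\pi_l$ and

$$\lambda_i=\log(\Sigma_i/\Sigma_{i+1})=\log(1+\pi_i/\Sigma_{i+1}).$$

We have $|\log(1+v)|\le|v|$ for $\operatorname{Re}v\ge0$, and $\log(1+v)\ge v/2$ on $[0,1]$. By (R), $\lambda_i$ is $\rho_K/C$-regular. Also, $\lambda_i\le C2^{-K}\le\vartheta^2$.

The sticks $1-e^{-\lambda_1},\dots,1-e^{-\lambda_M}$ would assign the weights $\pi_i/(2\Sigma)$ and leave exactly half of the mass. Replace the $i$th of them by the group of sticks from Lemma A.5, all carrying the density $\varphi_\sigma(y-\mu_i)$. Repeat the resulting list $\lceil\ell^2\rceil$ times.

In the $r$th repetition, group $i$ receives the weight $\{1+O(\ell^2n^{-2})\}2^{-r}\pi_i/\Sigma$ on $\mathcal X_n$. The block therefore has $W^*\ge(1-1/n)p^*$ on $B$. Its length is at most $\ell^C2^{K(d+1)}$. Lemma A.3 with $s=2^{-K}\ell^{-C}$ yields

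$$\Pi\big(p\ge(1-2/n)p^*\text{ on }B\big)\ge\exp(-\ell^Cn\epsilon_n^2). \tag{A.5}$$

*Step 3: the denominator.* Let $v=1_B\log(p^*/f_0)$. By (A.4), $|v|\le C\epsilon_n$. For $x\in\mathcal X_n$,

$$\int vf_0\,dy\ge\int_{\mathcal Y_n}(p^*-f_0)\,dy-C\epsilon_n^2\ge-C\epsilon_n^2 .$$

Chebyshev's inequality for the centered martingale gives $\sum_iv(z_i)\ge-Cn\epsilon_n^2$ with probability tending to one. Combine this with (A.1) and (A.5). For some $\epsilon=\ell^C\epsilon_n$, the event

$$\Omega=\Big\{\text{all }x_i\in\mathcal X_n,\quad\nu(X\setminus\mathcal X_n)\le1/n,\quad\int\mathcal L_n\,d\Pi\ge e^{-n\epsilon^2}\Big\}$$

has $P_0(\Omega)\to1$.

*Step 4: a sieve.* Consider the event that $\alpha\in[1/4,1/2]$, $Q\in[R^{-2}/2,R^{-2}]$, and $q$ is within $1/A$ of a fixed point of $X$. It has $H$-probability at least $\ell^{-C}$, and on it $V\ge c$ on $\mathcal X_n$. For a block of length $m$, the prior mean of $\sup_{\mathcal X_n}S$ is therefore at most $\exp(-cm\ell^{-C})$.

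By Assumption 3.2(ii), the integers

$$\Xi_j=\lceil\log(2+Q_j+\sigma_j+\sigma_j^{-1}+|q_j|+|\mu_j|+|\xi_j|)\rceil$$

have a bounded exponential moment. For suitable $C_1$ and $m=\lceil\ell^Cn\epsilon^2\rceil\le n$, Markov's inequality shows that the set

$$\mathcal F_n=\Big\{\sup_{\mathcal X_n}S\le\frac1{4n},\quad\sum_{j\le m}\Xi_j\le C_1m\Big\}$$

has $\Pi(\mathcal F_n^c)\le2e^{-2n\epsilon^2}$. Hence $E_0[1_\Omega\Pi(\mathcal F_n^c|Z^n)]\le2e^{-n\epsilon^2}$.

Iterating (2.3) one component at a time gives, for any two parameter sequences and each $x$,

$$\int|p-\tilde p|\,dy\le\sum_{j\le m}\Big(2|V_j-\tilde V_j|+\int|\phi_j-\tilde\phi_j|\,dy\Big)+2S .$$

On $\mathcal F_n$, the vector $(\Xi_1,\dots,\Xi_m)$ takes at most $2^{C_1m}$ values. Given $\Xi_j$, the parameter $\theta_j$ lies in a box with sides at most $2e^{\Xi_j}$, on which $\sigma_j\ge e^{-\Xi_j}$. On this box, $V_j(x)$ and $\phi_j(\cdot|x)\in L_1$ are Lipschitz in $\theta_j$ with constant $(ne^{\Xi_j})^C$, uniformly over $x\in\mathcal X_n$.

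Thus $\mathcal F_n$ splits into at most $e^{n\bar\epsilon^2}$ cells, where $\epsilon\le\bar\epsilon\le\ell^C\epsilon_n$. Within each cell, $\sup_{\mathcal X_n}\int|p-\tilde p|\,dy\le1/n$.

*Step 5: contraction.* We use the martingale of Walker (2004). For a cell $\mathcal A$ of positive prior mass, let $J_i=\int_{\mathcal A}\mathcal L_i\,d\Pi$. Then $J_i/J_{i-1}=\hat p_i(y_i|x_i)/f_0(y_i|x_i)$, where $\hat p_i$ is a mixture of members of $\mathcal A$ determined by the past.

Let $\hat h_i^2=\iint(\sqrt{\hat p_i}-\sqrt{f_0})^2dy\,d\nu_i$. Since $E_0[(J_i/J_{i-1})^{1/2}|\mathcal G_{i-1}]=1-\hat h_i^2/2$,

$$E_0\Big[J_n^{1/2}\exp\Big(\sum_i\hat h_i^2/2\Big)\Big]\le1 .$$

On $\Omega$, the triangle inequality gives $nh^2(p)\le2\sum_i\hat h_i^2+4$ for every $p\in\mathcal A$. Also on $\Omega$,

$$\Pi(\mathcal A|Z^n)\le\Pi(\mathcal A|Z^n)^{1/2}\le e^{n\epsilon^2/2}J_n^{1/2}.$$

It follows that

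$$E_0\big[1_\Omega\Pi(\mathcal A\cap\{h^2>8\bar\epsilon^2\}|Z^n)\big]\le\exp(1+n\epsilon^2/2-2n\bar\epsilon^2).$$

The sum over the cells is at most $\exp(1-n\bar\epsilon^2/2)$, which tends to zero. ■

**Proof (Theorem 3.2).**

Keep $K$, $\epsilon$, and $\Omega$ from the preceding proof, and put $\eta=\min(\beta,\gamma)$. By Theorem 3.1, it suffices to consider data in $\Omega$ and densities with $h(p)\le\ell^C\epsilon_n$. On $\Omega$,

$$\iint_{B^c}f_0\,dy\,d\nu\le2/n. \tag{A.6}$$

For $0\le k\le K$, put $t_k=\ell^{C_2}2^{kD/2}n^{-1/2}$, with $C_2\ge1$ large. Then $nt_k^2\ge\ell^2$ and $t_k\le\ell^{C_2}\epsilon_n\le1/4$. Moreover,

$$\sum_{k\le K}2^{-k\eta}(t_k+\epsilon_n^2)+2^{-K\eta}\epsilon_n\le\ell^C\big(n^{-1/2}+2^{-K\eta}\epsilon_n+\epsilon_n^2\big)\le\ell^Cr_n(\gamma). \tag{A.7}$$

(i) Let $\mathcal B_k$ be the class of Lemma A.4 with $I=\mathcal Y_n$ and $\rho_y=\rho_x=\rho_k$. It is $t_k$-insertable. Apply Theorem 2.1 to each $\mathcal B_k$. Outside a set whose expected posterior mass on $\Omega$ is at most $\omega$,

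$$\Lambda_p(b)\le12t_k+\ell^C\epsilon_n^2\qquad\text{for all }k\le K\text{ and }b\in\mathcal B_k. \tag{A.8}$$

Let $\|a\|_\gamma\le1$, and take the layers $g_k$ of Lemma A.2. For a constant $C_3$, we have $g_k/C_3\le f_0/4$ on $B^+$. Hence $b_k=g_k1_B/(C_3f_0)$ belongs to $\mathcal B_k$, and

$$2+a=C_3\sum_{k\le K}2^{-k\eta}b_k+a'+(2+a)1_{B^c},\qquad0\le a'\le C2^{-K\eta}. \tag{A.9}$$

Apply $\Lambda_p$. Use (A.8) for the sum, and (2.1) with (A.6) for the last two terms. By (A.7), $\Lambda_p(a)\le\ell^Cr_n(\gamma)$. The exceptional set does not depend on $a$, and $a$ may be replaced by $-a$.

(ii) We show that, uniformly in $a$ and $v$,

$$\Lambda_p\big((2+a)1\{y>v\}\big)\le\ell^Cr_n(\gamma),\qquad\Lambda_p\big((2+a)1\{y\le v\}\big)\le\ell^Cr_n(\gamma). \tag{A.10}$$

This suffices, because $2\pm a1\{y\le v\}=(2\pm a)1\{y\le v\}+2\cdot1\{y>v\}$. We prove the first inequality; the second follows by reflecting $y$.

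Let $s_j=2^j/n$, and let $J\le C\ell$ be the first index with $s_J\ge4R^L$. Define

$$\psi_j(y)=\big[1+\exp\{-\ell^2(y/s_j-1)\}\big]^{-1},\qquad\chi_j=\psi_{j-1}(1-\psi_j),\qquad\chi=\sum_{j=1}^J\chi_j1_{[0,2s_j]} .$$

The function $1+e^{-u}$ is $1/3$-regular, so $\chi_j$ is $s_j/(C\ell^2)$-regular. Also, $\chi_j\le\omega$ outside $[0,2s_j]$.

Considering $y\le3s_j/4$ and $y>3s_j/4$ separately shows that $\psi_j(1-\psi_{j-1})\le\omega$ everywhere. Thus $\chi_j=\psi_{j-1}-\psi_j+O(\omega)$, and $\chi=\psi_0-\psi_J+O(\omega)$. Consequently,

$$\chi=0\ \text{ on }(-\infty,0),\qquad0\le\chi\le1+\omega,\qquad|\chi-1|\le\omega\ \text{ on }[2/n,2R^L]. \tag{A.11}$$

Take a grid of at most $n\ell^C$ points in $\mathcal Y_n$ that has mesh at most $1/n$ and contains the endpoints. For a grid point $v'$, the function $g_k(z)\chi_j(y-v')/C_3$ satisfies the conditions of Lemma A.4 with

$$I=[v',v'+2s_j]\cap\mathcal Y_n,\qquad\rho_x=\rho_k/8,\qquad\rho_y=\min(\rho_k,s_j/\ell^2)/C .$$

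Here $|I|/\rho_y\le\ell^C2^k$. Since $\kappa=0$, the corresponding class is again $t_k$-insertable if $C_2$ is large.

There are at most $n^2$ triples $(k,j,v')$. Hence (A.8) holds for all these classes outside a set whose expected posterior mass on $\Omega$ is at most $\omega$. Multiply (A.9) by $\chi(y-v')1_B$ and apply $\Lambda_p$. The sum over $j$ costs a factor $J$, and (A.7) gives

$$\Lambda_p\big((2+a)\chi(y-v')1_B\big)\le\ell^Cr_n(\gamma).$$

If $v>R^L$, the first inequality in (A.10) follows from (2.1) and (A.6). Otherwise, let $v'$ be the smallest grid point with $v'\ge v$, and put

$$e=(2+a)\big[1\{y>v\}-\chi(y-v')1_B\big].$$

By (A.11), $-\omega\le e\le3$ for almost every $y$. On $B$, we have $e\le\omega$ outside a $y$-interval of length $3/n$. Since $f_0\le L$, (A.6) gives $\Lambda_p(e)\le C/n$. This proves (A.10). ■

**Proof (Proposition 3.1).**

Let $\psi\ne0$ be smooth and supported inside $(0,1)^{d+1}$, with $\int\psi\,dy=0$ for every $x$. For an integer $1/s$, divide $[0,1]^{d+1}$ into $N=s^{-(d+1)}$ equal cubes. Let $\psi_j$ be $\psi$ rescaled to the $j$th cube, with its height unchanged. For $\varpi\in\{-1,1\}^N$ and small $\varsigma>0$, put

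$$f_\varpi(y|x)=\varphi_1(y)+\varsigma s^\beta\sum_j\varpi_j\psi_j(y,x).$$

These are conditional densities, and they satisfy Assumption 3.1 for a fixed $L$.

For all choices of signs, $\|cs^\gamma\sum_j\pm\psi_j\|_\gamma\le1$. The number $\iint\psi_jf_\varpi$ depends only on $\varpi_j$. Let $\hat\varpi_j$ be the sign for which it is closer to $\iint\psi_j\hat p$. When $f_0=f_\varpi$,

$$\Delta_\gamma(\hat p)\ge c\,\varsigma s^{\beta+\gamma}N^{-1}\#\{j:\hat\varpi_j\ne\varpi_j\}.$$

Changing one sign changes the law of the sample by a Kullback–Leibler divergence of at most $Cn\varsigma^2s^{2\beta+d+1}$. If this is small, the total variation distance is at most $1/2$. Averaged over $\varpi$, each sign is then wrong with probability at least $1/4$; this is Assouad's argument. Hence, for some $\varpi$, at least $N/8$ signs are wrong with probability at least $1/8$.

Take either $1/s=\lceil n^{1/(2\beta+d+1)}\rceil$ and $\varsigma=c$, or $s=1$ and $\varsigma=cn^{-1/2}$, whichever gives the larger bound. For $h$, use $\gamma=0$ and (2.1). ■

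**Proof (Theorem 4.1).**

The proofs above already allow for slopes, so only the last claim remains.

For $|\xi|\le M$, replace $y$ by $y-\xi'x$ and each $\xi_j$ by $\xi_j-\xi$. The transformed process and prior satisfy Assumptions 3.1 and 3.2 with larger constants $L$ and $A$ that do not depend on $\xi$. We use these constants throughout. The norms of test functions change by at most a constant factor. The likelihood ratios, $\nu$, $h$, and $\Omega$ do not change.

The proof of Theorem 3.2(ii) therefore gives (A.10) with $v+\xi'x$ in place of $v$. Apart from $\Omega^c$ and $\{h>\ell^C\epsilon_n\}$, the exceptional set has expected posterior mass at most $\omega$. We may thus take a union over a grid of $n^C$ slopes with mesh $n^{-2}$.

For a general $\xi$, let $\xi_0$ be the nearest grid point. Then $|(\xi-\xi_0)'x|\le1/n$ on $\mathcal X_n$. For such $x$, the difference

$$1\{y>v+\xi'x\}-1\{y>v+1/n+\xi_0'x\}$$

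is nonnegative and is supported on a $y$-interval of length $2/n$. By (2.1), $f_0\le L$, and $\nu(X\setminus\mathcal X_n)\le1/n$, it adds at most $C/n$ to the bound. The lower half-spaces are treated symmetrically. ■

**Proof (Corollary 5.1).**

By Assumption 3.1(i), $F^{\mathcal T}$ has a density that is bounded away from zero on compact sets. Choose $v_j$ with $F^{\mathcal T}(v_j)=j/n$ for $j=1,\dots,n-1$. For fixed $p$ and $j$, let

$$U(x)=F_p(v_j|\mathcal T(x))-F_{f_0}(v_j|\mathcal T(x)).$$

Then $|U|\le1$, $EU=-\Lambda_p(w1\{y\le v_j\})$, and $EU^2\le h^2(p)\sup w$.

The $x_i$ are i.i.d. with law $G_0$ under $P_p$ as well. Since $Ee^{\pm U}\le\exp(\pm EU+EU^2)$,

$$P_p\Big(\Big|n^{-1}\sum_iU(x_i)-EU\Big|>EU^2+2\epsilon^2\Big)\le2e^{-2n\epsilon^2}.$$

Apply (2.5) to these events and take a union over $j$. By Theorems 3.1 and 3.2(ii), the posterior contracts in $\max_j|\hat F_p(v_j)-\hat F_{f_0}(v_j)|$ at nearly the rate $r_n(\gamma)$.

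By Hoeffding's inequality, $\max_j|\hat F_{f_0}(v_j)-j/n|\le(\ell/n)^{1/2}$ with probability tending to one. Monotonicity extends the bound to all $v$ at a cost of $1/n$. The lower bound on the density transfers it to the quantiles. ■

**Proof (Corollary 5.2).**

Let $\Psi_p(\zeta)$ be the left side of (5.1). It is the gradient of the strictly convex, coercive function

$$\zeta\mapsto\int\!\!\int_0^{\tilde x'\zeta}\{F_p(v|x)-\tau\}\,dv\,dG_0(x).$$

Thus $\zeta_\tau(p)$ exists and is unique.

The Jacobian of $\Psi_{f_0}$ is $\int\tilde x\tilde x'f_0(\tilde x'\zeta|x)\,dG_0$, which is continuous and positive definite. Hence $\zeta_\tau(f_0)$ is continuous in $\tau$. Choose a ball that contains a unit neighborhood of these points for $\tau_0\le\tau\le1-\tau_0$. On this ball, the smallest eigenvalue of the Jacobian is at least some $c>0$.

Since $X$ is bounded, the coordinates of $\tilde x$ extend to functions with finite $\beta$-Hölder norm. Apply Theorem 4.1 with $\gamma=\beta$. Outside a set of vanishing expected posterior mass, $\|\Psi_p-\Psi_{f_0}\|\le r$ on the ball for all $\tau$, where $r=\ell^C(n^{-1/2}+\epsilon_n^2)$.

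It follows that $\{\zeta-\zeta_\tau(f_0)\}'\Psi_p(\zeta)>0$ on the sphere $\|\zeta-\zeta_\tau(f_0)\|=2r/c$. By convexity, $\zeta_\tau(p)$ lies inside this sphere. ■
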